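# A Short Proof of the Strong Minimax Lower Bound for Tail Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antos and Lugosi proved that for every sequence of rules learning unions of $k$ initial segments, there is one fixed target for which the probability of an error of at least $\gamma/n$ is, infinitely often, bounded below by essentially half of a gamma tail. We give a short, self-contained proof. For a random target, we bound the error of any rule from below by a sum of $k$ variables whose joint distribution does not depend on the rule and can be written down exactly. The argument removes the factor $1/2$ and lowers the constant in the exponent from $\log 256$ to $2$, which is best possible. The strong lower bounds for the expected and cumulative errors follow from the same lemma.

**Keywords:** concept learning, strong minimax lower bounds, tail probabilities

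## 1. Introduction

Let $X, X_1, X_2,\dots$ be independent random variables with the uniform distribution $\mu$ on $\mathcal X=[0,1]\times\{1,\dots,k\}$. The class $\mathcal C_k$ of *unions of $k$ initial segments* consists of the concepts

$$C_z=\bigcup_{j=1}^k\big([0,z_j]\times\{j\}\big),\qquad z\in[0,1]^k .$$

When the target is $C_z$, the learner receives the data $D_n(z)=\big((X_i,I_{\{X_i\in C_z\}})\big)_{i\le n}$. A learning rule is a measurable function $g_n:\mathcal X\times(\mathcal X\times\{0,1\})^n\to\{0,1\}$. It need not agree with the data or select a member of $\mathcal C_k$. Its error is the random variable

$$L_n(z)=\mu\{x: g_n(x,D_n(z))\ne I_{\{x\in C_z\}}\},$$

which is jointly measurable in $z$ and the sample by Fubini's theorem. We write $\lambda$ for Lebesgue measure, $\Gamma_k$ for a sum of $k$ independent standard exponential variables, and

$$G_k(x)=\mathbf P\{\Gamma_k\ge x\}=\sum_{i=0}^{k-1}\frac{x^i}{i!}e^{-x},\qquad x\ge0 .$$

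In the classical lower bounds on the tail of the error (Ehrenfeucht et al., 1989; Devroye & Lugosi, 1995), the hard problem may change with $n$. A *strong* lower bound requires one problem that is hard for infinitely many $n$. The main result of Antos & Lugosi (1998, Theorem 3) is such a bound: for every $\gamma\ge0$ and every sequence $\{g_n\}$ there is a $z$ such that, for each $\delta\in(0,1)$,

$$\mathbf P\{L_n(z)\ge\gamma/n\}\ \ge\ (1-\delta)\,\tfrac12\,G_k(c\gamma)\quad\text{for infinitely many } n,\tag{1}$$

where $c=\log256$. They remark that a more complicated argument brings $c$ down to slightly above $2$. Bousquet et al. (2021, 2022) later developed strong lower bounds for general classes. Those results concern the expected error up to constant factors and do not give (1). We know of no proof of (1) other than that of Antos and Lugosi.

Their proof draws $z$ at random and studies the $k$ gaps of the sample that contain the thresholds $z_j$. A volume argument in $k$ dimensions relates the error to the total length of these gaps (their Lemma 4). They then condition on the number of points in each segment, approximate the gap lengths by exponential variables with random parameters (Lemma 5), and prove a comparison inequality for sums of exponentials with unequal parameters (Lemma 6).

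Our aim is to show that none of these steps is needed. We compare the error with the distances from the thresholds to the *next sample points on their right*. The comparison is made one coordinate at a time, and the joint tail of these distances is just the probability that the sample misses a given set. Nothing is lost in the limit, so we obtain (1) with $c=2$ and without the factor $1/2$.

Several ingredients are borrowed. The class $\mathcal C_k$ and the uniformly random target come from Haussler et al. (1994). Antos & Lugosi (1998) already reduce the problem to estimating the thresholds, use the uniform posterior distribution, and aim at a gamma limit. They also pass from a random target to a fixed one by Fatou's lemma, crediting a weaker form of this step to Schuurmans (1995); similar averaging is familiar from the theory of superefficiency (Le Cam, 1953). The optimality of the midpoint under a uniform posterior is classical (see Pitman, 1939, and, for the expected error in learning a cyclic threshold, Khanal & Rivas, 2026). Our contribution is the comparison in Step 2 below, which permits the exact calculation in Step 3.

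Section 2 proves the only lemma. Section 3 deduces the tail bound and shows that it is sharp. Section 4, which is not needed for (1), treats the expected and cumulative errors.

## 2. The error for a random target

Let $Z=(Z_1,\dots,Z_k)$ be uniform on $[0,1]^k$ and independent of $X_1,X_2,\dots$.

**Lemma 1.** *For every sequence of learning rules $\{g_n\}$ there are random variables $S_n$ such that*

$$2nL_n(Z)\ge S_n\qquad\text{and}\qquad S_n\to\Gamma_k\ \text{ in distribution.}$$

The idea is as follows. Given the data, $Z_j$ is uniform on an interval. The part of that interval within distance $t/2$ of the learner's guess is never longer than the part within distance $t$ of the right endpoint. So twice the error of any guess is stochastically at least the distance from $Z_j$ to that endpoint.

**Proof:** Fix $n$. We suppress it in the notation $a_j,l_j,r_j,V_j$ below.

*Step 1.* Let $a_j=\lambda\{u\in[0,1]: g_n((u,j),D_n(Z))=1\}$. The symmetric difference of two sets of measures $a_j$ and $Z_j$ has measure at least $|Z_j-a_j|$. Hence

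$$L_n(Z)\ge\frac1k\sum_{j=1}^k|Z_j-a_j| .\tag{2}$$

*Step 2.* On the $j$th segment, let $l_j$ be the largest sample point with label 1, and let $r_j$ be the smallest with label 0. If there is no such point, put $l_j=0$ or $r_j=1$, respectively. Up to a null set, the parameters that produce the observed labels form the box $\prod_j[l_j,r_j]$, which has positive volume almost surely. So, given $D_n(Z)$, the numbers $a_j,l_j,r_j$ are fixed, and the $Z_j$ are independent and uniform on the intervals $[l_j,r_j]$. Define

$$V_j=\lambda\big\{u\in[l_j,r_j]:|u-a_j|\le|Z_j-a_j|\big\},\qquad S_n=\frac nk\sum_{j=1}^kV_j .$$

Then $V_j\le2|Z_j-a_j|$, and (2) gives $2nL_n(Z)\ge S_n$.

Given the data, $|Z_j-a_j|$ has a continuous distribution function $F_j$, and

$$V_j=(r_j-l_j)\,F_j(|Z_j-a_j|).$$

By the probability integral transform, $V_j$ is conditionally uniform on $[0,r_j-l_j]$. So is $r_j-Z_j$. Given the data, both are functions of $Z_j$ alone, so each of the vectors

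$$(V_1,\dots,V_k)\qquad\text{and}\qquad(r_1-Z_1,\dots,r_k-Z_k)$$

has conditionally independent components. The two vectors therefore have the same conditional distribution, and hence the same distribution.

*Step 3.* Fix $s_1,\dots,s_k\ge0$ and let $n>k\max_js_j$. We have $r_j-Z_j>ks_j/n$ exactly when $Z_j<1-ks_j/n$ and the sample misses $(Z_j,Z_j+ks_j/n]\times\{j\}$. These $k$ sets are disjoint and have $\mu$-measures $s_j/n$. By Step 2 and conditioning on $Z$,

$$\mathbf P\Big\{\frac nkV_j>s_j\text{ for all }j\Big\}
=\Big(1-\frac{s_1+\dots+s_k}{n}\Big)^{n}\prod_{j=1}^k\Big(1-\frac{ks_j}{n}\Big)
\ \longrightarrow\ e^{-s_1}\cdots e^{-s_k}.$$

Thus $\frac nk(V_1,\dots,V_k)$ converges in distribution to a vector of independent standard exponentials, and the sum $S_n$ of its components converges in distribution to $\Gamma_k$. □

## 3. The tail bound

**Theorem 1.** *Let $\gamma\ge0$. For every sequence of learning rules $\{g_n\}$ there is a $z\in[0,1]^k$ such that*

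$$\limsup_{n\to\infty}\mathbf P\{L_n(z)\ge\gamma/n\}\ \ge\ G_k(2\gamma)=\sum_{i=0}^{k-1}\frac{(2\gamma)^i}{i!}e^{-2\gamma}.$$

*In particular, (1) holds for this $z$ and every $\delta\in(0,1)$.*

**Proof:** Put $R_n(z)=\mathbf P\{L_n(z)\ge\gamma/n\}$. Fatou's lemma, applied to $1-R_n(Z)\ge0$, and Lemma 1 give

$$\mathbf E\Big\{\limsup_{n\to\infty}R_n(Z)\Big\}\ \ge\ \limsup_{n\to\infty}\mathbf ER_n(Z)\ \ge\ \lim_{n\to\infty}\mathbf P\{S_n\ge2\gamma\}=G_k(2\gamma).$$

A random variable cannot lie strictly below its mean everywhere, so some $z$ satisfies $\limsup_nR_n(z)\ge G_k(2\gamma)$. Since $c>2$, we have $G_k(2\gamma)\ge G_k(c\gamma)>0$, and (1) follows. □

This completes the proof of the theorem of Antos and Lugosi. The two extensions that they give carry over as well.

*Remark.* Let $n_m\to\infty$ and $\epsilon_m\ge0$, and suppose that $\gamma_m=n_m\epsilon_m$ does not tend to infinity. Pass to a subsequence along which $\gamma_m\to\gamma<\infty$. Since $\Gamma_k$ has no atoms, both $\mathbf P\{S_{n_m}\ge2\gamma_m\}$ and $G_k(2\gamma_m)$ tend to $G_k(2\gamma)>0$ along it. The same proof then gives a $z$ with

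$$\limsup_{m\to\infty}\frac{\mathbf P\{L_{n_m}(z)\ge\epsilon_m\}}{G_k(2\gamma_m)}\ge1 .$$

This implies Theorem 4 of Antos & Lugosi (1998).

*Remark.* Let $\mathcal C$ be a concept class on another domain. Suppose that $f$ is a measurable map from $\mathcal X$ into that domain, and that every $C_z$ equals $f^{-1}(C)$ for some $C\in\mathcal C$. Composing with $f$ turns a rule for $\mathcal C$, under the distribution of $f(X)$, into a rule for $\mathcal C_k$ with the same error. So Theorem 1 holds for $\mathcal C$ with this distribution. This is the embedding that Antos and Lugosi use for halfspaces, balls and other geometric classes.

The bound of Theorem 1 cannot be increased for any $k$ or $\gamma$.

**Proposition 1.** *Let $g_n$ predict 1 at $(u,j)$ if and only if $u\le(l_j+r_j)/2$, with $l_j,r_j$ computed from the data as in Step 2. Then for every $z\in[0,1]^k$ and $\gamma\ge0$,*

$$\lim_{n\to\infty}\mathbf P\{L_n(z)\ge\gamma/n\}=G_k(2\gamma).$$

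**Proof:** Put $A_j=\frac nk(z_j-l_j)$ and $B_j=\frac nk(r_j-z_j)$, so that $2nL_n(z)=\sum_j|A_j-B_j|$. First let $z\in(0,1)^k$. For fixed $s_j,t_j\ge0$ and large $n$, the event that $A_j>s_j$ and $B_j>t_j$ for all $j$ says that the sample misses a set of measure $\sum_j(s_j+t_j)/n$. Its probability tends to $\exp(-\sum_j(s_j+t_j))$. So these $2k$ variables converge jointly to independent standard exponentials.

The difference of two independent standard exponentials has density $e^{-|x|}/2$, so its absolute value is again standard exponential. Hence $2nL_n(z)\to\Gamma_k$ in distribution.

If $z_j\in\{0,1\}$, then one of $A_j,B_j$ is identically zero and is left out of the calculation. The other equals $|A_j-B_j|$, so the limit is unchanged. □

Theorem 1 and Proposition 1 together determine the strong minimax tail exactly:

$$\inf_{\{g_n\}}\ \sup_{z\in[0,1]^k}\ \limsup_{n\to\infty}\ \mathbf P\{L_n(z)\ge\gamma/n\}=G_k(2\gamma).$$

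## 4. Expected and cumulative errors

Lemma 1 also yields Theorems 1 and 2 of Antos & Lugosi (1998), without the calculation that they quote from Haussler et al. (1994). Note that $\sum_{i=1}^n\mathbf EL_i(z)$ is the expected number of mistakes when $g_i$ predicts the label of $X_{i+1}$ for $i=1,\dots,n$.

**Corollary 1.** *For every sequence of learning rules $\{g_n\}$ there are $z,z'\in[0,1]^k$ such that*

$$\limsup_{n\to\infty}\,n\,\mathbf EL_n(z)\ge\frac k2\qquad\text{and}\qquad\limsup_{n\to\infty}\frac1{\log n}\sum_{i=1}^n\mathbf EL_i(z')\ge\frac k2 .$$

**Proof:** Fix $T>0$, and put

$$M_n(z)=\mathbf E\min(nL_n(z),T),\qquad m_T=\mathbf E\min(\Gamma_k/2,T).$$

Then $0\le M_n\le T$, and $\liminf_n\mathbf EM_n(Z)\ge m_T$ by Lemma 1. For $h(z)=\limsup_nn\,\mathbf EL_n(z)$, Fatou's lemma gives

$$\mathbf Eh(Z)\ge\mathbf E\Big\{\limsup_{n\to\infty}M_n(Z)\Big\}\ge m_T .$$

Letting $T\to\infty$, we obtain $\mathbf Eh(Z)\ge k/2$. Hence $h(z)\ge k/2$ for some $z$.

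For the second claim, let $h(z)=\limsup_n(\log n)^{-1}\sum_{i=1}^n\mathbf EL_i(z)$, and replace $M_n(z)$ by $(\log n)^{-1}\sum_{i=1}^nM_i(z)/i$ for $n\ge2$. Since $\sum_{i\le n}1/i\sim\log n$, these functions are uniformly bounded, and their means at $Z$ have limit inferior at least $m_T$. Their limit superior is at most $h(z)$, so the same argument applies. □

## References

Antos, A., & Lugosi, G. (1998). Strong minimax lower bounds for learning. *Machine Learning*, 30:31–56. Preliminary version in *Proceedings of the Ninth Annual Conference on Computational Learning Theory* (1996), pp. 303–309.

Bousquet, O., Hanneke, S., Moran, S., van Handel, R., & Yehudayoff, A. (2021). A theory of universal learning. *Proceedings of the 53rd Annual ACM Symposium on Theory of Computing*.

Bousquet, O., Hanneke, S., Moran, S., Shafer, J., & Tolstikhin, I. (2022). Fine-grained distribution-dependent learning curves. arXiv:2208.14615.

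Devroye, L., & Lugosi, G. (1995). Lower bounds in pattern recognition and learning. *Pattern Recognition*, 28:1011–1018.

Ehrenfeucht, A., Haussler, D., Kearns, M., & Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261.

Haussler, D., Littlestone, N., & Warmuth, M. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115:248–292.

Khanal, B., & Rivas, P. (2026). The information cost of generalization in quantum learning of cyclic thresholds. arXiv:2612.06689.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics*, 1:277–330.

Pitman, E.J.G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*, 30:391–421.

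Schuurmans, D. (1995). Characterizing rational versus exponential learning curves. *Computational Learning Theory: Second European Conference, EuroCOLT'95* (pp. 272–286). Springer-Verlag.
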